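\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathcal C}
\newcommand{\K}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{Simultaneous exact controllability of the linear diffusion equation to small targets by one controller in the coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a smooth bounded domain of dimension $d\ge2$, one bounded open-loop coefficient $u\ge0$ in $y_t-\Delta(uy)+\kappa y=0$ steers finitely many linearly independent bounded states exactly to small multiples of prescribed measurable targets, provided that the vector of targets takes values in a compact subset of an explicit open cone. The cone cannot be enlarged, and the result fails for $d=1$.
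\end{abstract}

\section{Introduction}

We study the controlled equation
\begin{equation}\label{eq}
\begin{array}{ll}
y_t-\Delta(uy)+\kappa y=0&\text{in }Q=(0,T)\times\Omega,\\
y(0)=y_0&\text{in }\Omega,\\
uy=0&\text{on }(0,T)\times\partial\Omega.
\end{array}
\end{equation}
Here $\Omega\subset\R^d$ is bounded, connected and of class $C^\infty$, $\kappa\ge0$ is a constant, and the controller belongs to
$$\mathcal U=\{u\in L^\infty(Q);\ u\ge0\}.$$

Hrinca \cite{Hr}, who allows a nonlinear absorption term, proposes the Heaviside feedback $u=aH(y-y_1)$ for steering a state $y_0\ge y_1$ to a target $y_1\ge\alpha>0$. Without absorption, the closed loop is a model of self-organized criticality; see \cite{Ba,Ge} for finite-time extinction in such models. The feedback law is the same for all initial states, but the coefficient $u(t,x)$ which it produces depends on $y_0$. We ask how much one coefficient can do.

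\begin{itemize}
\item[(P$_N$)] {\it Given $y_0^1,\dots,y_0^N$ and $y_1^1,\dots,y_1^N$ in $L^\infty(\Omega)$, find a single $u\in\mathcal U$ such that, for every $i$, the solution starting from $y_0^i$ equals $y_1^i$ at time $T$.}
\end{itemize}

For one nonnegative state and $\kappa=0$, this is a form of the Skorokhod embedding problem in bounded time \cite{Ro,AHS}. We know of no earlier result on (P$_N$) for $N\ge2$. Simultaneous exact controllability is known for bilinear Schr\"odinger equations \cite{MN}, which are reversible. For bilinear systems with a bounded control operator and a scalar control, the reachable set has empty interior \cite{BMS}. Merging two states requires a failure of backward uniqueness. Miller \cite{Mi} gave an example of such a failure, in which a rough coefficient matrix and a special solution are constructed together. In (P$_N$), all initial and final states are prescribed.

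We show that, for $d\ge2$, problem (P$_N$) is solvable for small multiples of any vector of targets whose values stay in a compact subset of an open cone $\K$, determined by the Green potentials of the data. No regularity of the targets is needed. In particular, for linearly independent data, the reachable set has nonempty interior in $L^\infty(\Omega)^N$. The statement becomes false if any point is added to $\K$, or if $d=1$. We do not treat nonlinear absorption, and we do not estimate the norm of the controller.

The controller nearly stops the diffusion on many small balls. These retain earlier values of the potential of the state, and later act as sources. To describe their effect we use the ``strange term'' of Cioranescu and Murat \cite{CM}, in the form proved by Dal Maso and Malusa \cite{DM}. Memory terms produced by slow inclusions are familiar from double porosity models \cite{ADH}. The use of a specially built controllable trajectory is in the spirit of Coron's return method \cite{Co}. The main work is to pass the stored information through infinitely many generations of balls, while later generations correct the homogenization errors of earlier ones.

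\bigskip\noindent{\bf Notation.} The norm of $L^q(\Omega)$ is $|\cdot|_q$. On $\R^N$ we use $|\xi|=\sum|\xi_i|$, the standard basis $e_j$, and $\one=(1,\dots,1)$. We write $G=(-\Delta)^{-1}$, with Dirichlet conditions. The first eigenvalue of $-\Delta$ is $\lambda$, and $\phi>0$ is its eigenfunction with $\max\phi=1$. Both $\phi$ and $G1$ are comparable to the distance to $\partial\Omega$. We set $\|v\|_*=|v/\phi|_\infty$ and recall Hardy's inequality and the smoothing estimate
\begin{equation}\label{heat}
|v/\phi|_2\le C|\nabla v|_2\quad(v\in H^1_0),\qquad
\|e^{t\Delta}v\|_*\le Ct^{-\frac12-\frac d{2q}}|v|_q\quad(0<t\le1,\ q\ge2).
\end{equation}
On a compact time interval, $\mathcal W$ denotes $H^1(L^2)\cap L^2(H^2\cap H^1_0)\subset C(H^1_0)$.

\section{The main result}

We assume throughout that the components of $Y_0=(y_0^1,\dots,y_0^N)$ are linearly independent elements of $L^\infty(\Omega)$. Put $V_0=GY_0$ and
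\begin{equation}\label{cone}
\K=\{\xi\in\R^N;\ \ell\cdot\xi>0\text{ whenever }\ell\ne0\text{ and }\ell\cdot V_0\ge0\text{ in }\Omega\}.
\end{equation}
By the separation theorem, $\K$ is the interior of the convex cone generated by $V_0(\Omega)$. It is nonempty, because $V_0(\Omega)$ spans $\R^N$.

\begin{definition}\rm
A {\it solution} to \eqref{eq} is a function $y\in C([0,T];H^{-1}(\Omega))$, belonging to $L^2((0,T')\times\Omega)$ for all $T'<T$, such that $y(0)=y_0$ and
$$\frac d{dt}\langle y,\psi\rangle=\int_\Omega y\,(u\Delta\psi-\kappa\psi)\,dx\quad\text{in }\mathcal D'(0,T),\quad\forall\psi\in H^2\cap H^1_0.$$
A vector $Y_1=(y^1_1,\dots,y^N_1)$ is {\it reachable} if there is one $u\in\mathcal U$ for which \eqref{eq} has solutions with $y^i(0)=y_0^i$ and $y^i(T)=y_1^i$, $i=1,\dots,N$.
\end{definition}

We shall see that solutions are unique for every $u\in\mathcal U$.

\begin{theorem}\label{main}
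Let $d\ge2$, $T>0$, and let $K\subset\R^N$ be compact. The following are equivalent.
\begin{itemize}
\item[\rm(a)] $K\subset\K$.
\item[\rm(b)] There is $\eps_0>0$ such that, for $0<\eps\le\eps_0$, every measurable $Y_1:\Omega\to\eps K$ is reachable.
\end{itemize}
In {\rm(b)}, the controller can be taken bounded away from zero on $(0,T')\times\Omega$ for each $T'<T$.
\end{theorem}

Some restriction on the size of the targets is unavoidable, since the maximum principle gives $|Gy(T)|_\infty\le|Gy_0|_\infty$.

\begin{corollary}
Let $d\ge2$ and $T>0$.
\begin{itemize}
\item[\rm(i)] The reachable set contains a ball of $L^\infty(\Omega)^N$ centred at $0$ if and only if $\ell\cdot V_0$ changes sign for every $\ell\ne0$.
\item[\rm(ii)] Let $y_0^i\ge0$, and let $y_1\in L^\infty(\Omega)$ satisfy $y_1\ge\alpha>0$. For all small $\eps>0$ there is one controller steering every $y_0^i$ to $\eps y_1$ if and only if $\ell\cdot V_0$ changes sign for every $\ell\ne0$ with $\sum\ell_i=0$.
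\item[\rm(iii)] Let $X\subset L^\infty(\Omega)$ be finite-dimensional, and let $k\in L^\infty(\Omega\times\Omega)$ satisfy $k\ge\alpha>0$. For all small $\eps>0$ there is one controller for which
$$y(T,x)=\eps\int_\Omega k(x,x')\,Gy_0(x')\,dx',\quad\forall y_0\in X.$$
\end{itemize}
\end{corollary}

\begin{proof}
The condition in (i) says that $\K=\R^N$, or equivalently that $0\in\K$.

The condition in (ii) says that $\one\in\K$. Indeed, if $\ell\cdot V_0\ge0$ and $\sum\ell_i<0$, adding a positive multiple of $e_1$ to $\ell$ gives a zero-sum vector with positive potential. For sufficiency, take $K=\{r\one;\ \alpha\le r\le|y_1|_\infty\}$. Necessity is Lemma \ref{nec} below.

For (iii), let $Y_0$ be a basis of $X$ and take $K=\{\int hV_0\,dx;\ \alpha\le h\le\|k\|_\infty\}$, a compact subset of $\K$.
\end{proof}

Part (ii) determines when, for finitely many independent positive states and a small common target, feedback can be replaced by an open-loop controller. The next result shows that the restriction on the dimension is essential.

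\begin{proposition}\label{one}
Let $\Omega=(0,1)$ and $N\ge2$. Suppose that the $y_0^i$ are continuous on $[0,1]$, vanish at $0$ and $1$, and satisfy $\det[y_0^i(x_j)]>0$ for $0<x_1<\dots<x_N<1$. Then the components of any reachable $Y_1$ are linearly independent. In particular, {\rm(b)} fails for every nonempty $K$.
\end{proposition}

An example is $y_0^i=x^{i-1}\sin\pi x$.

\section{The proof of Theorem \ref{main}}

The substitution $V=e^{\kappa t}GY$ turns the $N$ copies of \eqref{eq} into
\begin{equation}\label{V}
V_t=u\Delta V,\qquad V(0)=V_0,\qquad V=0\text{ on }\partial\Omega .
\end{equation}
The factor $e^{\kappa T}$ can be absorbed in $\eps$, so we take $\kappa=0$. An affine change of time multiplies $u$ by a constant. Hence we may construct the controller on any bounded time interval.

\subsection*{Equations with memory}

A {\it memory} is a pair $(s,\mu)$, where $\mu(t,x)\ge0$ is bounded and measurable, vanishes for $t<s$, and is nonincreasing in $t$ for $t\ge s$. We call $\mu$ its {\it strength}. Consider the Dirichlet problem
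\begin{equation}\label{mem}
\rho W_t=\Delta W+\sum_k\mu_k\frac{W(s_k)-W}{\phi}+h,\qquad W(t_*)=W_0,
\end{equation}
for $W$ with values in $\R^N$, where $s_k\ge t_*$. We say that the $k$th memory {\it stores} $W(s_k)$. On each compact time interval, we require that $\rho\ge1$ and $h$ be bounded and measurable, and that only finitely many $s_k$ occur. Unless stated otherwise, $h=0$. If there are no memories, we then recover \eqref{V} with $u=1/\rho$.

\begin{lemma}\label{wp}
Let $W_0\in H^1_0$ and $\|W_0\|_*<\infty$. On a compact time interval, \eqref{mem} has a unique solution in $\mathcal W$. It depends continuously, in $C(H^1_0)$, on $\rho$ and the $\mu_k$ under bounded a.e.\ convergence. Moreover,
\begin{gather}
|W|\le\|W_0\|_*\,\phi+\|h\|_{L^\infty}G1,\label{max}\\
\sup_t|\nabla W|_2^2+\iint\rho|W_t|^2\le C,\label{en}
\end{gather}
where $C$ does not depend on $\rho$.
\end{lemma}

\begin{proof}
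Between consecutive times $s_k$, each component solves an equation
\begin{equation}\label{lin}
\rho w_t-\Delta w+mw=g,\qquad 0\le m\le C/\phi,
\end{equation}
with known $g\in L^2$. Multiply by $w_t$ and use the inequalities of Hardy and Gronwall. This bounds $\sup|\nabla w|_2^2+\iint\rho w_t^2$ independently of $\rho$, and the equation then bounds $w$ in $\mathcal W$. The method of continuity, starting from the heat equation, gives existence and uniqueness. The same estimate, applied to differences, gives continuous dependence.

The comparison principle holds for \eqref{lin} when the coefficients are smooth, and hence in general by approximation. The right side of \eqref{max} is a stationary supersolution as long as the stored values obey \eqref{max}. Applying this to linear functionals of $W$, on successive intervals, we obtain \eqref{max}.
\end{proof}

When $\rho=1$, the solution of \eqref{lin} is dominated by that of the heat equation with data $|w(t')|$ and $|g|$. Fix a finite $q>d$, $q\ge2$. By \eqref{heat}, for $0<t-t'\le1$,
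\begin{equation}\label{sm}
\begin{aligned}
|w(t)|_2&\le|w(t')|_2+\sup|g|_2,\\
\|w(t)\|_*&\le C(t-t')^{-\frac12-\frac d4}|w(t')|_2+C\sup|g|_q.
\end{aligned}
\end{equation}

\begin{lemma}\label{nec}
Let $d\ge1$ and $u\in\mathcal U$. A solution of \eqref{eq} is unique. For $T'<T$ it is a limit in $C([0,T'];H^{-1})$ of solutions with smooth positive coefficients bounded by $a=\|u\|_\infty+1$, and the same coefficients serve for finitely many solutions. If $y_1\ge0$, $\xi\in\R^N$, and $y_1\xi$ is reachable, then $\xi\in\K$.
\end{lemma}

\begin{proof}
Let $v=Gy$, and let $v^\delta$ solve \eqref{V} with coefficient $u+\delta$ and the same initial value. The difference $w=v^\delta-v$ satisfies $w_t=(u+\delta)\Delta w+\delta\Delta v$. Multiplying by $-\Delta w$ gives
$$\frac d{dt}|\nabla w|_2^2\le\frac\delta2|\Delta v|_2^2 .$$
Thus $v^\delta\to v$, which proves uniqueness. By Lemma \ref{wp}, we may then smooth $u+\delta$.

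Suppose that $\ell\ne0$ and $\ell\cdot V_0\ge0$. Then $\ell\cdot V\ge0$. By linear independence, $\ell\cdot V_0\ge c>0$ on some ball $B$. Let $\lambda_B,\phi_B$ be the first Dirichlet eigenpair of $B$, with $\max\phi_B=1$. The function $ce^{-a\lambda_Bt}\phi_B$ is a subsolution in $B$ for every coefficient between $0$ and $a$. Therefore $\ell\cdot V(T)=(\ell\cdot\xi)Gy_1$ is positive in $B$, and so $\ell\cdot\xi>0$.
\end{proof}

Taking constant targets, we see that (b) implies (a). From now on, we assume (a) and $d\ge2$.

\subsection*{Replacing a memory by a coefficient}

We use the following theorem of Dal Maso and Malusa \cite{DM}, which extends \cite{CM}. It is the only point at which $d\ge2$ is needed.

\medskip\noindent{\it Let $0\le m\in L^\infty(\Omega)$. There are sets $P_k\subset\Omega$, each a finite union of disjoint closed balls, with the following property. For every $g\in L^2(\Omega)$, the solutions $\psi_k\in H^1_0(\Omega\setminus P_k)$ of $-\Delta\psi_k=g$ in $\Omega\setminus P_k$, extended by zero, converge weakly in $H^1_0(\Omega)$ to the solution of $-\Delta\psi+m\psi=g$.}

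\begin{lemma}\label{real}
Consider \eqref{mem} on a compact interval, and let $(s,\mu)$ be one of its memories, vanishing for $t\ge s'$. For each $\eta>0$ there is a bounded $\sigma\ge0$, vanishing for $t\notin[s,s')$, such that deleting this memory and replacing $\rho$ by $\rho+\sigma$ changes the solution by less than $\eta$ in $C(L^2)$.
\end{lemma}

\begin{proof}
Since $\mu$ is monotone in $t$, it is a bounded a.e.\ limit of finite sums of functions $\phi(x)m(x)1_{[s,s'')}(t)$, with $s''\le s'$ and $0\le m\in L^\infty$. By Lemma \ref{wp}, and by removing the terms one at a time, it suffices to treat $\mu=\phi\, m1_{[s,s')}$.

Take $P_k$ as above, delete the memory, and let $W_{k,b}$ be the solution with $\sigma=b1_{[s,s')\times P_k}$. It equals $W$ up to time $s$. By \eqref{en}, these solutions are bounded in $L^\infty(H^1_0)\cap H^1(L^2)$, and hence relatively compact in $C(L^2)$. By \eqref{max} and dominated convergence, the sum $M(\cdot)$ of the remaining memory terms converges in $L^2$ along any convergent sequence of them.

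Let $W_k$ be a limit point as $b\to\infty$. By \eqref{en}, $\partial_tW_k=0$ on $(s,s')\times P_k$. Hence $W_k(t)-W(s)\in H^1_0(\Omega\setminus P_k)$ for $s\le t\le s'$. Given $\psi\in C_c^\infty(\Omega)$, let $\psi_k$ correspond to $g=-\Delta\psi+m\psi$. Testing with $\psi_k$, which vanishes on $P_k$, gives on $(s,s')$
$$\int\rho\,\partial_tW_k\,\psi_k+\int\nabla W(s)\cdot\nabla\psi_k+\int(W_k-W(s))(-\Delta\psi+m\psi)=\int M(W_k)\psi_k .$$
A limit point $\widetilde W$ as $k\to\infty$ therefore solves
$$\rho\widetilde W_t=\Delta\widetilde W+m(W(s)-\widetilde W)+M(\widetilde W)\quad\text{on }(s,s').$$
After $s'$ the coefficients are unchanged, and we pass to the limit directly. Thus $\widetilde W\in\mathcal W$ solves the original equation, and $\widetilde W=W$ by uniqueness.
\end{proof}

\subsection*{Reduction to positive targets}

By compactness, there are distinct points $x_1,\dots,x_{N'}\in\Omega$ such that $K$ lies in the interior of $\Xi\R^{N'}_+$, where $\Xi$ is the matrix with columns $V_0(x_j)$. Then $K-\alpha\Xi\one\subset\Xi\R^{N'}_+$ for some $\alpha>0$. This cone is a finite union of cones generated by linearly independent columns of $\Xi$. Hence, for some $L\ge1$, the map $\Xi$ has a Borel right inverse from $K$ to $[\alpha,\alpha L]^{N'}$. Every target in (b) is therefore of the form $\eps\alpha\Xi Z$, with $Z:\Omega\to[1,L]^{N'}$ measurable.

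Let $\Xi^+$ be a linear right inverse of $\Xi$, and take $\chi_j\in C_c^\infty(\Omega)$ with $\chi_j(x_i)=\delta_{ij}$. The function
$$\widehat V_0=\Xi^+V_0+\sum_j\chi_j\,\bigl(e_j-\Xi^+V_0(x_j)\bigr)$$
satisfies $\Xi\widehat V_0=V_0$ and $\widehat V_0(x_j)=e_j$. By linearity, it suffices to steer $\widehat V_0$ to $\eps\alpha GZ$. Changing notation, we may assume that
\begin{equation}\label{red}
V_0(x_j)=e_j\quad(1\le j\le N),\qquad Z:\Omega\to[1,L]^N.
\end{equation}
We must steer $V_0/\eps$ to $GZ$ for all $\eps\le\eps_0$, with $\eps_0$ independent of $Z$.

\subsection*{A reference trajectory}

Fix $0=\theta_0<\theta_1<\theta_2<\dots<1/(8NL)$. For $n\ge0$, define vectors and closed convex cones by
$$\zeta_{n,j}=(1-N\theta_{2n})e_j+\theta_{2n}\one,\qquad
\C_n=\{\xi;\ \xi_i\ge\theta_{2n+1}|\xi|\text{ for all }i\}.$$
The vectors $\one$ and $\zeta_{n+1,j}$ lie in the interior of $\C_n$. The coordinates of $\xi\in\R^N_+$ in the basis $(\zeta_{n,j})_j$ are $(\xi_j-\theta_{2n}|\xi|)/(1-N\theta_{2n})$. They are positive on $\C_n\setminus\{0\}$, and at least $1/2$ on $[3/4,2L]^N$. We may thus fix $\delta_n>0$ such that every matrix $B$ with columns $|B_j-\zeta_{n,j}|\le2\delta_n$ is invertible and satisfies
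\begin{equation}\label{B}
B^{-1}\C_n\subset\R^N_+,\qquad B^{-1}[3/4,2L]^N\subset[1/4,\infty)^N .
\end{equation}
For each $n$ these inverses are uniformly bounded, by compactness.

Put $t_n=1-2^{-n}$. For $n\ge1$, divide $J_n=[t_{n-1},t_n)$ into $N+1$ equal parts by the points $t_{n-1}=s_{n,0}<s_{n,1}<\dots<s_{n,N+1}=t_n$. Set $p(t)=0$ for $t<0$, and
$$p(t)=\begin{cases}\pi_n\one,&s_{n,0}\le t<s_{n,1},\\[1mm]
\frac18e^{-\beta_{n,j}(t-s_{n,j})}\zeta_{n,j},&s_{n,j}\le t<s_{n,j+1},\ 1\le j\le N,\end{cases}
\qquad z(t)=\int_t^1p .$$
Here $\pi_1>0$ is small and $\pi_{n+1}=\beta_{n,N}^{-2}$. We choose the numbers $\beta_{n,j}\ge1$ in lexicographic order, each sufficiently large, so that
\begin{gather}
|p|\le1/8,\qquad\lambda|z|\le1/8,\label{r1}\\
p(s_{n,j})-p(s_{n,j}-)\in\operatorname{int}\C_{n-1}\qquad(0\le j\le N),\label{r2}\\
\bigl|8\beta_{n,j}\bigl(z(s_{n,j})-z(t)\bigr)-\zeta_{n,j}\bigr|\le\delta_n\qquad(t\ge t_n,\ 1\le j\le N).\label{r3}
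\end{gather}
This is possible. In \eqref{r2}, the left limit can be made negligible compared with the right limit; for $j=0$ this uses $\beta^2e^{-c\beta}\to0$. In \eqref{r3}, with $\beta=\beta_{n,j}$, the error is at most
$$e^{-\beta(s_{n,j+1}-s_{n,j})}+\frac{8N}{\beta}+(8N+1)\,\beta\sum_{\beta'\text{ chosen later}}\frac1{\beta'} .$$

The reference trajectory and its source are
\begin{equation}\label{ref}
W^*=GZ+\phi z,\qquad R=W^*_t-\Delta W^*=Z+\phi(\lambda z-p).
\end{equation}
Then $W^*(t)\to GZ$ as $t\to1$, and $R\in[7/8,L+1/8]^N$. We shall produce $R$ by memories.

To check their monotonicity we use the following identity. Let $A(t,x)$ be an invertible matrix with columns $(g_j(x)-W(t,x))/\phi(x)$, and let $\mu=A^{-1}F$. Memories with strengths $\mu_j$ which store $g_j$ then produce the source $F$. All columns of $A$ have the same time derivative, so
\begin{equation}\label{key}
-A\mu_t=-F_t-\Bigl(\sum_j\mu_j\Bigr)\frac{W_t}\phi .
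\end{equation}

For $n\ge1$, {\it generation $n$} consists of $N$ memories, created at the times $s_{n,1},\dots,s_{n,N}$. For $t\ge t_n$, let $A_n(t)$ have columns $z(s_{n,j})-z(t)$. Up to time $t_n$, these memories have the time-independent strengths
$$\bar\mu_n(x)=A_n(t_n)^{-1}R(t_n-,x).$$
By \eqref{B} and \eqref{r3}, these are bounded and $\bar\mu_{n,j}\ge2\beta_{n,j}$. The source which remains to be supplied on $J_n$ is
$$F=R-\sum_{j\ge1:\ s_{n,j}\le t}\bar\mu_{n,j}\bigl(z(s_{n,j})-z(t)\bigr).$$
On $(s_{n,0},s_{n,1})$ we have $-F_t=\lambda\phi p$. On $(s_{n,j},s_{n,j+1})$, $j\ge1$, we have
$$-F_t=\Bigl(\lambda\phi-\beta_{n,j}\phi+\sum_{i\le j}\bar\mu_{n,i}\Bigr)p,$$
and the scalar factor is positive. Inside $J_n$, the jumps are $F(t-)-F(t)=\phi\,(p(t)-p(t-))$. Finally, $F(t_n-)=0$. Integrating backwards from $t_n$, we conclude that
\begin{equation}\label{F}
F,\quad -F_t,\quad F(t-)-F(t),\quad -W^*_t/\phi\quad\text{belong to }\C_{n-1}\text{ inside }J_n .
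\end{equation}

On $J_{n+1}$ we give generation $n$ the strengths $\mu_n=A_n^{-1}F$, and afterwards the strength zero. Since $A_n^{-1}\C_n\subset\R^N_+$, relations \eqref{key} and \eqref{F} show that $\mu_n$ is nonnegative and nonincreasing on $J_{n+1}$. It also decreases at $t_n$, because
$$A_n(t_n)\bigl(\bar\mu_n-\mu_n(t_n)\bigr)=\phi\,\bigl(p(t_n)-p(t_n-)\bigr)\in\C_n .$$
Thus we have defined memories, which we call the {\it reference generations}. Along $W^*$, generations $n$ and $n+1$ together produce the source $R$ on $J_{n+1}$.

\subsection*{Exact correction of small errors}

Fix $n\ge1$ and consider on $[t_{n-1},1)$ the equation
\begin{equation}\label{tail}
W_t=\Delta W+\sum_{j=1}^N\nu_j\frac{g_j-W}\phi+M_n(W),
\end{equation}
where $M_n(W)$ is the sum of the memory terms of the reference generations $n,n+1,\dots$. We assume that
\begin{equation}\label{nu}
\begin{array}{l}
\text{the $\nu_j\ge0$ are bounded, vanish for $t\ge t_n$, and are}\\
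\text{Lipschitz in $t$ on $[s_{n,N},t_n]$, uniformly in $x$.}
\end{array}
\end{equation}
The {\it data} of \eqref{tail} are $W(t_{n-1}),g_1,\dots,g_N$. They belong to $H^1_0$ and have finite norm $\|\cdot\|_*$. We call them {\it exact} if $W=W^*$ for $t\ge s_{n,1}$.

\begin{lemma}\label{corr}
Let $W$ solve \eqref{tail} with exact data. Consider a sequence of data, indexed by $i$, which is bounded in $\|\cdot\|_*$ and converges to these data in $L^2$. For large $i$, the strengths of generation $n$ can be changed on $J_{n+1}$ alone so that:
\begin{itemize}
\item[\rm(i)] they still define memories, and satisfy \eqref{nu} with $n+1$ in place of $n$;
\item[\rm(ii)] the resulting solution $W^i$ equals $W^*$ for $t\ge s_{n+1,1}$;
\item[\rm(iii)] $\sup_t|W^i(t)-W(t)|_2\to0$ as $i\to\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
On $J_n$, the difference $E=W^i-W$ solves \eqref{lin} with $\rho=1$ and right side
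$$\sum_j\nu_j\frac{g^i_j-g_j}\phi+\sum_{j\ge1:\ s_{n,j}\le t}\bar\mu_{n,j}\frac{E(s_{n,j})}\phi .$$
The functions $(g_j^i-g_j)/\phi$ are bounded and tend to zero in measure, hence in $L^q$. Applying \eqref{sm} successively on the parts of $J_n$, we get
\begin{equation}\label{E1}
\sup_{J_n}|E|_2\to0,\qquad\sup_{[s_{n,1},t_n]}\|E\|_*\to0 .
\end{equation}

On $I=[s_{n,N},t_n]$ it follows that $E_t-\Delta E\to0$ in $L^2$. Hence $|E_t(t')|_2\to0$ for suitable times $t'=t'_i$ in the middle third of $I$. By \eqref{nu}, we may take difference quotients in time in the estimate of Lemma \ref{wp}. This shows that $E_t\in\mathcal W$ on $I$ away from its left endpoint, and that $E_t$ solves \eqref{lin} with right side
$$\sum_j\partial_t\nu_j\,\frac{g_j^i-g_j-E}\phi .$$
This tends to zero in $L^\infty(L^q)$. By \eqref{sm}, and then by the equation at $t_n-$, where $\nu_j=0$, we obtain
\begin{equation}\label{E2}
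\|E_t(t_n-)\|_*\to0,\qquad|\Delta E(t_n)|_\infty\to0 .
\end{equation}

Let $\chi(t)$ be smooth, equal to $1$ near $t_n$, and equal to $0$ from some time before $s_{n+1,1}$ on. For $t\ge t_n$ we {\it define}
$$W^i=W^*+\chi E(t_n).$$
On $J_{n+1}$, let $A^i$ have columns $(W^i(s_{n,j})-W^i)/\phi$, and put
$$F^i=F+\chi'E(t_n)-\chi\Delta E(t_n),\qquad\mu=(A^i)^{-1}F^i .$$
By \eqref{E1} and \eqref{E2}, the differences
$$A^i-A_n,\qquad F^i-F,\qquad F^i_t-F_t,\qquad (W^i_t-W^*_t)/\phi$$
tend to zero uniformly. For large $i$, the matrix $A^i\operatorname{diag}(8\beta_{n,j})$ therefore satisfies \eqref{B}. If generation $n$ is given the strengths $\mu$ on $J_{n+1}$, then $W^i$ solves the equation. Statements (ii) and (iii) follow, as do the boundedness and Lipschitz properties in (i). It remains to check the sign and monotonicity of $\mu$.

From shortly before $s_{n+1,1}$ on, we have $F^i=F$ and $W^i=W^*$, so \eqref{key} and \eqref{F} apply as before. On $[t_n,s_{n+1,1})$ we have $F=R$, so $F^i\in[3/4,2L]^N$ and $\mu_j\ge2\beta_{n,j}\ge1$. There the right side of \eqref{key} equals
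$$\Bigl(\lambda\phi+\sum_j\mu_j\Bigr)\pi_{n+1}\one+o(1)$$
uniformly, and belongs to $\C_n$ for large $i$. Finally, the equations on the two sides of $t_n$ give
$$A^i(t_n)\bigl(\bar\mu_n-\mu(t_n)\bigr)=W^i_t(t_n-)-W^i_t(t_n+)=\phi\,\bigl(p(t_n)-p(t_n-)\bigr)+E_t(t_n-).$$
By \eqref{r2} and \eqref{E2}, this also belongs to $\C_n$ for large $i$.
\end{proof}

\subsection*{Reaching the reference trajectory}

\begin{lemma}\label{start}
Assume \eqref{red}. There is $\eps_0>0$, independent of $Z$, with the following property. For $0<\eps\le\eps_0$, there are $t_*<0$ and an equation \eqref{mem} on $[t_*,1)$, with $\rho=1$ and initial value $V_0/\eps$, which on $[t_1,1)$ reduces to \eqref{tail} with $n=2$ and exact data.
\end{lemma}

\begin{proof}
We first use a time variable starting at $0$, and the initial value $V_0$. Choose balls $D_j\ni x_j$ on which $|V_0-e_j|\le\delta_0/2$. We shall use memories created at time $0$, with strengths $\gamma_j\phi1_{D_j}1_{[0,r_j)}(t)$, where $0=r_0<r_1<\dots<r_N$. Define $w_j$ and $\omega_j$ by the Dirichlet problems
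$$(-\Delta+\gamma_j1_{D_j})w_j=\gamma_j1_{D_j}V_0,\qquad
(-\Delta+\gamma_j1_{D_j})\omega_j=\gamma_j1_{D_j}.$$
By the maximum principle, $|w_j-\omega_je_j|\le\delta_0\omega_j/2$. By Hopf's lemma, $\omega_j$ is comparable to $\phi$.

We choose $\gamma_j>0$ and $r_j$ inductively so that
\begin{equation}\label{read}
|W(r_j)/\omega_j-e_j|_\infty<\delta_0 .
\end{equation}
By \eqref{max}, adding the $j$th memory changes the solution by $O(\gamma_j)$ in $\|\cdot\|_*$. So a small $\gamma_j$ preserves the earlier inequalities. On $[r_{j-1},r_j)$, only the $j$th of the first $j$ memories is active, and comparison gives $|W-w_j|\le Ce^{-\lambda(t-r_{j-1})}\phi$. A large $r_j$ now gives \eqref{read}.

Next add a {\it generation $0$}, created at the times $r_1,\dots,r_N$, with constant strengths $\Lambda\eps$ up to time $r_N$. The constant $\Lambda$ is fixed below. For small $\eps$, \eqref{read} persists. Dividing the solution by $\eps$, we obtain the initial value $V_0/\eps$ and stored values $g_j$ with $|\eps g_j/\omega_j-e_j|<\delta_0$.

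For $t\in J_1$, let $A_0(t,x)$ have columns $(g_j-W^*(t))/\phi$. The norm $\|W^*\|_*$ is bounded independently of $Z$. Hence, for small $\eps$, the matrix $A_0\operatorname{diag}(\eps\phi/\omega_j)$ satisfies \eqref{B} with $n=0$. Consequently,
$$\bar\mu_0=A_0(0)^{-1}R(0-)\quad\text{satisfies}\quad0\le\bar\mu_{0,j}\le C\eps,$$
where $C$ is independent of $\Lambda$, $\eps$ and $Z$. We take $\Lambda=C$, and this determines $\eps_0$.

At time $r_N$, lower the strengths of generation $0$ to $\bar\mu_0$, and wait. Since $R(0-)=-\Delta W^*(0)$, the function $W^*(0)$ is a stationary solution. By comparison, the solution converges to it in $\|\cdot\|_*$. Translate time so that the waiting ends at $t=0$. Continue with the strengths $\nu=A_0^{-1}F$ on $J_1$, then with strength zero, and add all the reference generations. As before, \eqref{r2}, \eqref{key} and \eqref{F} show that generation $0$ consists of memories.

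We have obtained \eqref{tail} with $n=1$. As the waiting time tends to infinity, its data converge to the exact data $W^*(0),g_1,\dots,g_N$. Lemma \ref{corr} completes the proof.
\end{proof}

\subsection*{End of the proof}

We remove the memories in steps $n=2,3,\dots$, starting from Lemma \ref{start}. Before step $n$, the equation reduces on $[t_{n-1},1)$ to \eqref{tail} with exact data, the $g_j$ being the values stored by generation $n-1$. The remaining memories older than that generation are finite in number and vanish for $t\ge t_{n-1}$.

Remove these older memories by Lemma \ref{real}, with an error tending to zero. This changes $\rho$ only before $t_{n-1}$. The new data of \eqref{tail} converge in $L^2$ to the old ones, and they are bounded in $\|\cdot\|_*$ by \eqref{max}. Now apply Lemma \ref{corr}. Once the error is small enough, we obtain an equation which reduces on $[t_n,1)$ to \eqref{tail} with index $n+1$ and exact data. We also require that the solution change by at most $2^{-n}$ in $L^\infty(L^2)$. This completes step $n$.

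For $n\ge3$, step $n$ removes generation $n-2$. It changes the equation and its solution only on $[t_{n-3},t_{n+1}]$. The process therefore stabilizes on every compact subinterval of $[t_*,1)$. In the limit we obtain $\rho\ge1$, bounded on each such subinterval, and a solution of
$$\rho V_t=\Delta V,\qquad V(t_*)=V_0/\eps,$$
with no memories. Moreover,
$$|V(t)-W^*(t)|_2\le\sum_{k\ge n}2^{-k}\qquad(t\ge t_n,\ n\ge2).$$
Hence $V(t)\to GZ$ in $L^2$ as $t\to1$.

It remains to see that this convergence holds in $H^1_0$. We use the classical argument for monotone potentials. Let $v$ solve $\rho v_t=\Delta v$, with $-\Delta v(t_*)$ bounded and nonnegative. Then $y=-\Delta v\ge0$, by the maximum principle for \eqref{eq} and smooth approximation of $\rho$. So $v$ decreases in time, and for $s<t<1$,
\begin{align*}
|\nabla(v(s)-v(t))|_2^2&=|\nabla v(s)|_2^2-|\nabla v(t)|_2^2-2\int y(t)\,(v(s)-v(t))\\
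&\le|\nabla v(s)|_2^2-|\nabla v(t)|_2^2 .
\end{align*}
Thus $v(t)$ converges in $H^1_0$ as $t\to1$. Each component of $V$ is a difference of two such solutions. Therefore $Y=-\eps\Delta V$ belongs to $C([t_*,1];H^{-1})$, and $Y(1)=\eps Z$. Rescaling $[t_*,1]$ to $[0,T]$ turns $1/\rho$ into the required controller.\hfill$\Box$

\section{The proof of Proposition \ref{one}}

We use the determinant positivity of Karlin and McGregor \cite{KM}. Suppose first that $u$ is smooth and $0<u\le a$. The function $D(t,x_1,\dots,x_N)=\det[y^i(t,x_j)]$ solves
$$D_t=\sum_j\partial_{x_j}^2\bigl(u(t,x_j)D\bigr)-N\kappa D$$
in the simplex $0<x_1<\dots<x_N<1$, and vanishes on its boundary. Hence $D\ge0$ there.

Let $I_j=[(j-1)/N,j/N]$ and $\psi_j=|\sin N\pi x|\,1_{I_j}\in H^1_0$. Put
$$\Theta(t)=\det[\langle y^i(t),\psi_j\rangle]=\int_{I_1\times\dots\times I_N}D\prod_j\psi_j(x_j)\,dx .$$
For a smooth $w\ge0$ on $I_j$, integration by parts gives $\int_{I_j}w''\psi_j\ge-N^2\pi^2\int_{I_j}w\psi_j$. Therefore $\Theta'\ge-(N^3\pi^2a+N\kappa)\Theta$, and
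$$\Theta(t)\ge e^{-(N^3\pi^2a+N\kappa)t}\,\Theta(0)>0 .$$
By Lemma \ref{nec}, this inequality extends to the solutions for any $u\in\mathcal U$. By continuity in $H^{-1}$, it holds at $t=T$. Thus $y^1(T),\dots,y^N(T)$ are linearly independent. Since $N\ge2$, no constant vector is reachable.\hfill$\Box$

\end{document}
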